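\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{claim}{\sc Claim}
\newtheorem{rem}{\sc Remark}
\newtheorem{ex}{\sc Example}
\newenvironment{proof}{\par\sc Proof\rm}{\hspace*{\fill}$\bullet$\vspace{1ex}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\diamondsuit$\end{ex}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ph}{\hat p}
\newcommand{\qh}{\hat q}

\begin{document}

\title{Identification of Probabilities from Data without Repetitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what can be identified about a probability mass function on an
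infinite language when all repetitions are removed from the i.i.d.\ data,
so that only the order of first occurrences is left.
We determine the Hellinger distance between the laws of two such orders
(Plackett--Luce distributions) up to absolute constant factors, for
arbitrary probabilities and any number of items.
A dichotomy of Kakutani's type follows: the two laws are equivalent if the
languages agree and an explicit series converges, and they are singular
otherwise. Computable laws have the same Martin-L\"of typical sequences in
the first case and none in common in the second.
For a computably enumerable (c.e.) or co-c.e.\ set of computable probability
mass functions with infinite supports, an algorithm identifies in the limit
the language exactly and the probabilities up to this equivalence.
No learner can distinguish more. Retaining any fixed number of occurrences
of each sentence gives the same equivalence.
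If the set also contains finite languages, then it can be impossible to
identify even its infinite ones.
We work out Zipf laws, geometric laws and probabilistic automata, and show
that predictions merge monotonically along every enumeration of the language.
\end{abstract}

\section{Introduction}\label{sect.intro}
Code the sentences of a language as a set $L$ of natural numbers, and
describe their use by a probability mass function $p$ with support $L$.
Vit\'anyi and Chater \cite{VC13} showed that $p$ can be identified in the
limit from independent identically distributed (i.i.d.) draws, provided it
lies in a c.e.\ or co-c.e.\ set of computable probability mass functions.
Their algorithm counts. It needs every sentence to return infinitely often
and at the right rate. But a listener seldom hears a long sentence twice.
When a sentence does return, this is often because it was quoted or copied,
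and text corpora are routinely purged of duplicates.
What can still be identified if no sentence is ever repeated?

We use the following model. Sentences are drawn i.i.d.\ according to $p$,
and each draw equal to an earlier one is deleted. The learner sees what
remains and is not told how many draws were deleted. Thus the data are an
enumeration of $L$, like a text in the sense of Gold \cite{Go67}. They
contain no frequencies, and all that is left of $p$ is its influence on
the order of the enumeration.

This model lies between the two cases of \cite{VC13}. The unknown is a
probability mass function, as in their first theorem. The data are dependent,
as in their second theorem, which finds some measure for which the data are
typical but does not say how that measure is related to the source.
In our model the relation can be determined completely.

\subsection{Preliminaries}
Let ${\cal N}$ be the natural numbers and $p(B)=\sum_{a\in B}p(a)$.
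The law of the sequence of first occurrences is the measure $\mu_p$ with
\[
\mu_p(x_1\ldots x_n)=\prod_{j=1}^n
\frac{p(x_j)}{1-p(x_1)-\cdots-p(x_{j-1})}
\]
for distinct $x_1,\ldots,x_n\in L$. It is known as the size-biased
permutation, or the Plackett--Luce distribution \cite{Lu59,Pl75}.
For an integer $k\geq1$, let $\mu_p^k$ be the law of the data when the first
$k$ occurrences of each sentence are retained. So $\mu_p^1=\mu_p$.

Two measures are {\em equivalent} if they have the same null sets, and
{\em singular} if some set has measure 1 for one and 0 for the other.
Their squared Hellinger distance is
$H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$.
A learner makes a guess after each datum, and {\em converges} to a
program if all but finitely many guesses are that program.

\subsection{Related work}
Identification from i.i.d.\ data is treated in \cite{An88,VC13,VC17}.
The class of all computable measures cannot be identified \cite{BFMS18}.
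For suitable families in which no two measures share a typical sequence,
identifying measures is equivalent to identifying their parameters
\cite{BFS18}. The measures $\mu_p$ do not form such a family, and our
problem is to find out which of them overlap.
The role of repetitions in language generation, where the learner has to
produce new sentences, is studied in \cite{PWZ26}.

Kakutani \cite{Ka48} proved that two product measures with equivalent factors
are equivalent or singular according as a certain numerical series
converges or diverges. For dependent data, Kabanov, Liptser and Shiryaev
\cite{KLS77} replace it by a random series, the sum of the squared Hellinger
distances between the successive predictions. Vovk \cite{Vo87} gave the
counterpart for individual typical sequences. The bare alternative
``equivalent or singular'' for $\mu_p$ and $\mu_q$ can be obtained from
\cite{KLS77} and Kolmogorov's zero-one law, but this does not say in terms of
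$p$ and $q$ which case occurs. Nor does it settle the question for typical
sequences, since equivalent computable measures can have different typical
sequences \cite{BM09}.

Gnedin \cite{Gn23} surveys infinite size-biased orders and classifies their
order types; for limit theorems see \cite{CDK24,BCD25}. We use two classical
facts recalled in these papers: the representation by exponential variables,
and consistency under deletion of items. Statistical bounds for finite
Plackett--Luce models, such as \cite{HOX14,SRU20}, depend on a bound on the
ratios $p(a)/p(b)$. No probability mass function with infinite support has
such a bound. We know of no earlier two-sided distance estimate for arbitrary
probabilities, and of no explicit criterion for equivalence.

\subsection{Results}
In Section~\ref{sect.order} we define a series $D(p,q)$ and show that
$H^2(\mu_p,\mu_q)$ equals $\min\{1,D(p,q)\}$ up to absolute constant factors
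(Theorem~\ref{theo.dist}). Convergence of the series decides between
equivalence and singularity, for every $k$ and also for typical sequences
(Theorem~\ref{theo.dich}). The main tool is that conditioning on the past
has the same effect as deleting part of the data, and therefore cannot
increase a distance.
In Section~\ref{sect.id} we identify the target up to this equivalence
(Theorem~\ref{theo.id}) and show that the assumption of infinite supports
cannot be dropped (Theorem~\ref{theo.fin}). Prediction is the subject of
Section~\ref{sect.pred} (Theorem~\ref{theo.pred}).
Appendices~\ref{app.comp} and~\ref{app.aff} contain the background and two
lemmas, and Appendix~\ref{app.proofs} contains the proofs of the theorems.

\section{Probability Mass Functions and First Occurrences}\label{sect.order}
Some information is certainly lost. If we redistribute the probability of
finitely many sentences among themselves, keeping each probability positive,
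then nothing changes after those sentences have appeared. Some information is
certainly kept: $a$ precedes $b$ with probability $p(a)/(p(a)+p(b))$, so each
pair of sentences gives one noisy observation of a ratio. These observations
are strongly dependent, and the problem is to weigh them correctly.

Let $p$ and $q$ have the same support $L$, finite or infinite. Number the
elements of $L$ as $1,2,\ldots$ by nonincreasing $p$-probability, and write
$p_a,q_a$ for the probabilities of the $a$th element. This numbering serves
the analysis only and need not be computable. The function
\[
m(t)=\sum_c p_c e^{-p_ct}
\]
is the expected total probability of the sentences that are still unseen
after a Poisson number of draws with mean $t$.

\begin{definition}\label{def.D}
\rm
For $a<b$ let
\[
d_{ab}=\left(\sqrt{\frac{p_b}{p_a}}-\sqrt{\frac{q_b}{q_a}}\right)^2,
\qquad
W_{ab}=\int_0^\infty
\frac{p_a^2\,e^{-(p_a+p_b)t}}{p_a+p_b+m(t)}\,dt,
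\]
and let
\[
D(p,q)=\sum_{a<b}W_{ab}\,d_{ab}.
\]
We write $p\equiv q$ if $p$ and $q$ have the same support and
$D(p,q)<\infty$.
\end{definition}
The weights $W_{ab}$ depend on $p$ only and lie between 0 and 1.

\begin{theorem}\label{theo.dist}
{\sc Distance between Orders of First Occurrence}
For all probability mass functions $p,q$ with the same support, finite or
infinite,
\[
\tfrac1{128}\min\{1,D(p,q)\}\;\leq\;H^2(\mu_p,\mu_q)\;\leq\;
1408\min\{1,D(p,q)\}.
\]
Moreover, $H^2(\mu_p,\mu_q)\leq H^2(\mu_p^k,\mu_q^k)\leq
512\,k\,H^2(\mu_p,\mu_q)$ for every $k\geq1$.
\end{theorem}

\begin{theorem}\label{theo.dich}
{\sc Dichotomy}
Let $p,q$ be probability mass functions with infinite supports, and let
$k\geq1$.

(i) If $p\equiv q$, then $\mu_p^k$ and $\mu_q^k$ are equivalent. If $p,q$ are
also computable, then the two measures have the same typical sequences.

(ii) If $p\not\equiv q$, then $\mu_p^k$ and $\mu_q^k$ are singular. If $p,q$
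are also computable, then no sequence is typical for both.
\end{theorem}
In particular $\equiv$ is an equivalence relation, although $D$ is not
symmetric.

The proofs, in Appendix~\ref{app.proofs}, run as follows. Given any initial
segment of the data, the future is a size-biased permutation of the set $R$
of unseen sentences. The same law is obtained from the whole sequence by
erasing everything outside $R$. Hence the distance between the two futures
never exceeds the distance between the two measures, however improbable the
past. This lets us compare $H^2$ with the expected sum of the one-step
distances, and it bounds the fluctuations of the likelihood ratio.
Each one-step distance is comparable to a sum over pairs of unseen sentences,
with weights that involve $q$. We show that $q$ can be replaced by $p$ in
these weights, at the cost of a constant factor, as soon as either $H$ or $D$
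is small. The expected total weight of the pair $a,b$ is then within a
constant factor of $W_{ab}$.

For familiar distributions the criterion takes a simple form.
A {\em deterministic probabilistic automaton} has finitely many states and at
most one transition for each state and letter. The probability of a word is
the product of the transition probabilities along its path and the stopping
probability of the state reached.

\begin{corollary}\label{cor.cases}
Let $p,q$ have the same infinite support.

(i) If $\sum_a(\ln(q_a/p_a)-c)^2<\infty$ for some real $c$, then $p\equiv q$.
The converse holds if $p$ is a Zipf law, that is, if $a^\alpha p_a$ is bounded
away from $0$ and $\infty$ for some $\alpha>1$.

(ii) If $\sup_a p_{a+1}/p_a<1$, then $p\equiv q$ iff
$\sum_a\bigl(\sqrt{p_{a+1}/p_a}-\sqrt{q_{a+1}/q_a}\bigr)^2<\infty$.

(iii) If $p$ and $q$ are given by deterministic probabilistic automata, then
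$p\equiv q$ iff $q/p$ is constant outside a finite set.
\end{corollary}

\begin{example}
Let $\beta>0$. For $p_a\propto a^{-2}$ and
$q_a\propto a^{-2}(1+a^{-\beta})$, a single enumeration almost surely tells
$p$ from $q$ iff $\beta\leq\frac12$. So a relative perturbation that tends to
0 can be detected without seeing any sentence twice. On the other hand,
$p_a=2^{-a}$ and $q_a\propto 2^{-a}\exp(a^{1/3})$ satisfy $p\equiv q$,
although $q_a/p_a$ grows faster than every polynomial.
\end{example}

\begin{remark}
The number of independent samples needed to distinguish two measures with
error probability at most $\frac13$ is of order $1/H^2$. By
Theorem~\ref{theo.dist}, two Plackett--Luce distributions therefore require
$\Theta(1/\min\{1,D(p,q)\})$ independent rankings. The constants depend neither
on the number of items nor on their probabilities. We have not tried to
optimize them.
\end{remark}

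\section{Computable Probability Mass Functions and Typical Sequences}
\label{sect.id}
If $q$ is computable and has infinite support, then $\mu_q^k$ is computable,
uniformly in a program for $q$, because no denominator in its conditional
probabilities vanishes. We can therefore test the data for typicality
(Appendix~\ref{app.comp}).

\begin{theorem}\label{theo.id}
{\sc Identification without Repetitions}
Let $k\geq1$, and let ${\cal A}$ be a c.e.\ or co-c.e.\ set of programs for
computable probability mass functions with infinite supports.

(i) There is an algorithm which, for every $p$ in ${\cal A}$ and every
sequence typical for $\mu_p^k$, converges to a program in ${\cal A}$ for some
$q\equiv p$. In particular, the support of $q$ is exactly that of $p$.

(ii) If no two different functions in ${\cal A}$ are related by $\equiv$,
then this algorithm identifies $p$ exactly. Otherwise no learner, computable
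or not, identifies every $p$ in ${\cal A}$ exactly with
$\mu_p^k$-probability one.
\end{theorem}
The algorithm is essentially that of \cite[Theorem 2]{VC13}. It looks for the
first pair consisting of a hypothesis and a bound on the randomness deficiency
that the data never refute. What is new is Theorem~\ref{theo.dich}, which
tells us what the resulting hypothesis has in common with the target.

\begin{remark}
A learner can delete repetitions itself. So Theorem~\ref{theo.id} with $k=1$
applies to every data sequence whose first occurrences are typical for
$\mu_p$, even if an adversary decides when and how often old sentences return.

For example, the deterministic probabilistic automata with rational
probabilities that stop almost surely and have infinite support form a
decidable set. For these we identify the regular language, and we identify
the probabilities of all but finitely many sentences up to a common factor.
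\end{remark}

\begin{remark}
From i.i.d.\ data one can find the least index of the target \cite{VC13}.
Here one cannot in general find the least index of its equivalence class.
Let $q^{(0)}(a)=2^{-a}$ for $a\geq1$. For $e\geq1$ obtain $q^{(e)}$ by
exchanging the probabilities of $2s-1$ and $2s$ whenever the $e$th c.e.\ set
gains an element at step $s$. By Corollary~\ref{cor.cases}(ii),
$q^{(e)}\equiv q^{(0)}$ iff this set is finite. Suppose an algorithm almost
surely converged to the least equivalent index. The probability that its
$n$th guess on data from $q^{(e)}$ is 0 is computable from $e$ and $n$.
It would tend to 1 if the set is finite and to 0 if not.
But finiteness of c.e.\ sets is not decidable in the limit.
\end{remark}

One might expect finite languages to cause trouble only when they are the
target, since the learner cannot know that the data have ended.
In fact, allowing them in the list can make the infinite targets
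unidentifiable.

\begin{theorem}\label{theo.fin}
{\sc Necessity of Infinite Supports}
There is a c.e.\ set ${\cal A}$ of programs for computable probability mass
functions with the following property. For no $k\geq1$ and $\eta>0$ is there
an algorithm which, for every $p$ in ${\cal A}$ with infinite support,
converges with $\mu_p^k$-probability at least $\eta$ to a program enumerating
the support of $p$.
\end{theorem}
Every member of this set is identifiable from i.i.d.\ data by
\cite{An88,VC13}. The idea of the proof is to give the result of a
computation a probability that decreases with its running time. With i.i.d.\
data, the wait for a new sentence gives the learner time to carry out the
computation. Deleting the repetitions removes the wait.

\section{Prediction}\label{sect.pred}
In \cite{VC13} it is pointed out that two measures for which the data are
typical can agree for a long time and then make very different predictions:
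the black swan phenomenon. For equivalent measures, Blackwell and Dubins
\cite{BD62} show that the predictions of the entire future merge almost
surely. In our model there is no exceptional enumeration, and the distance
never goes up.

\begin{theorem}\label{theo.pred}
{\sc Monotone Merging}
Let $p\equiv q$ have infinite support $L$, and let $x_1,x_2,\ldots$ be any
sequence over $L$ in which every element occurs exactly $k$ times. Then
\[
H\bigl(\mu_p^k(\,\cdot\mid x_1\ldots x_n),\;
\mu_q^k(\,\cdot\mid x_1\ldots x_n)\bigr)
\]
is nonincreasing in $n$ and tends to $0$. For each $\epsilon>0$ there is a
finite set, independent of the sequence, such that the distance is below
$\epsilon$ once each of its members has occurred $k$ times.
\end{theorem}
Thus the hypothesis found in Theorem~\ref{theo.id}, which may be wrong about
the probability of every single sentence, predicts the whole remainder of the
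data with vanishing error.

\section{Conclusion}
The order in which sentences first appear determines the language, and it
determines the probabilities precisely up to convergence of the series
$D(p,q)$. For a c.e.\ or co-c.e.\ set of computable hypotheses with infinite
supports, an algorithm recovers all of this from every typical sequence.
Allowing each sentence a fixed number of occurrences, however large,
separates no further hypotheses. Repetitions have two roles in the i.i.d.\
theorem of \cite{VC13}. They separate equivalent probability mass functions,
and they give the learner time to compute.

\appendix

\subsection{Computability and Typicality}\label{app.comp}
A probability mass function $p$ is {\em computable} if a program approximates
$p(a)$ to any requested precision. A measure $\mu$ on ${\cal N}^\infty$ is
computable if the same holds for the probability $\mu(x)$ that the sequence
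starts with the string $x$. Let $K$ be prefix Kolmogorov complexity
\cite{LV08}; it can be computably approximated from above. A sequence is
{\em typical} for a computable measure $\mu$ if its randomness deficiency
\begin{equation}\label{eq.typ}
\sup_n\Bigl\{\log_2\frac1{\mu(x_1\ldots x_n)}-K(x_1\ldots x_n)\Bigr\}
\end{equation}
is finite. We use two known facts.

(T1) A sequence is not typical iff there are uniformly c.e.\ sets of strings
$E_1,E_2,\ldots$, each containing a prefix of the sequence, such that the
sequences with a prefix in $E_j$ have measure at most $2^{-j}$
\cite{Ma66,LV08}. Hence almost all sequences are typical.

(T2) Singular computable measures have no typical sequence in common
\cite{BM09}, \cite[Section 1.3]{BFMS18}.

These facts are usually stated for a finite alphabet. The proof of (T1) does
not use finiteness. Fact (T2) transfers by the code $a\mapsto1^a0$, which
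preserves computability, singularity and typicality.

\subsection{Affinity and Quotas}\label{app.aff}
The {\em affinity} of two measures is $\rho=1-H^2$. It is 0 iff they are
singular. It does not decrease when the same measurable map is applied to
both. For every event $A$ we have
\begin{equation}\label{eq.aff}
|\mu(A)-\nu(A)|\leq\sqrt2\,H,\qquad
\rho\leq\sqrt{\nu(A)}+\sqrt{1-\mu(A)}.
\end{equation}
For measures on sequences, the affinity of the laws of the first $N$ terms
decreases to $\rho$, by martingale convergence of the densities with respect
to $(\mu+\nu)/2$.

Fix $p,q$ with the same support, and identify it with
$L=\{1,2,\ldots\}$ as in Section~\ref{sect.order}. A {\em quota} is a bounded
function $\kappa$ from $L$ to the nonnegative integers. Let $P_\kappa$ be the
law of the sequence obtained from i.i.d.\ draws according to $p$ by retaining
the first $\kappa(a)$ occurrences of each $a$. Finite sequences are padded
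with blanks. Define $Q_\kappa$ likewise from $q$. Let $\rho(\kappa)$ be their
affinity, and $\rho_N(\kappa)$ that of the first $N$ terms.
For $R\subseteq L$ we write $kR$ for the quota that is $k$ on $R$ and 0
elsewhere, and $R$ for $1R$. Thus $P_{kL}=\mu_p^k$. We write $\kappa-a$ for
$\kappa$ with its value at $a$ lowered by one.

For a nonempty set $R$, which will be clear from the context, put
$\ph_a=p_a/p(R)$ and $\qh_a=q_a/q(R)$ for $a\in R$, and
\[
h(R)=1-\sum_{a\in R}\sqrt{\ph_a\qh_a}
=\frac12\sum_{a\in R}\bigl(\sqrt{\ph_a}-\sqrt{\qh_a}\bigr)^2,
\qquad V(R)=1-(1-h(R))^2 .
\]
Then $h\leq V\leq2h$. These functions, and the functions $F$ and $\Phi$ below,
are 0 on the empty set.

Let $R$ be the support of $\kappa\neq0$. Under $P_\kappa$ the first term is
$a$ with probability $\ph_a$, and the rest then has law $P_{\kappa-a}$. Hence
\begin{equation}\label{eq.rec}
\rho_N(\kappa)=\sum_{a\in R}\sqrt{\ph_a\qh_a}\;\rho_{N-1}(\kappa-a),
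\end{equation}
and the same holds for $\rho$ by dominated convergence.
If $\kappa'\leq\kappa$, then the $\kappa'$-sequence is obtained from the
$\kappa$-sequence by a deletion rule that is the same for $p$ and $q$. For
$\kappa'=\kappa-a$ only one term is deleted, so the first $N-1$ terms of the
result are determined by the first $N$ terms of the original. Therefore
\begin{equation}\label{eq.mono}
\rho(\kappa')\geq\rho(\kappa)\quad(\kappa'\leq\kappa),\qquad
\rho_{N-1}(\kappa-a)\geq\rho_N(\kappa).
\end{equation}
Finitely many applications of \eqref{eq.rec} show that
\begin{equation}\label{eq.cof}
\rho(kR)>0\text{ for some cofinite }R\subseteq L
\quad\Longrightarrow\quad\rho(kL)>0 .
\end{equation}

Let $\kappa_n$ be the quota left after $n$ terms, and $R_n$ its support.
Define
\[
S(\kappa)=\E\sum_{n\geq0}h(R_n),
\]
with expectation under $P_\kappa$. Then
$S(\kappa)=h(R)+\sum_a\ph_aS(\kappa-a)$. Up to the constant, the first
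inequality of the next lemma is an instance of the subadditivity of
squared Hellinger distance, compare \cite{Ja09}. The second relies on the
monotonicity \eqref{eq.mono}.

\begin{lemma}\label{lem.S}
We have $1-\rho(\kappa)\leq2S(\kappa)$. If $\rho(\kappa)>0$, then
$S(\kappa)\leq4(1-\rho(\kappa))/\rho(\kappa)^2$.
\end{lemma}
\begin{proof}.
We may assume $\kappa\neq0$. Write $h=h(R)$, $r=\rho_N(\kappa)$ and
$\Delta_a=\rho_{N-1}(\kappa-a)-r$. By \eqref{eq.mono} and \eqref{eq.rec},
\begin{equation}\label{eq.delta}
0\leq\Delta_a\leq1-r,\qquad\sum_a\sqrt{\ph_a\qh_a}\,\Delta_a=hr .
\end{equation}
Since $\ph_a\leq2\sqrt{\ph_a\qh_a}+(\sqrt{\ph_a}-\sqrt{\qh_a})^2$, we get
$\sum_a\ph_a\Delta_a\leq2hr+2h(1-r)=2h$. That is,
\begin{equation}\label{eq.step}
1-\rho_N(\kappa)\leq2h(R)+\sum_a\ph_a\bigl(1-\rho_{N-1}(\kappa-a)\bigr).
\end{equation}
As $\rho_0=1$, induction gives $1-\rho_N(\kappa)\leq2S(\kappa)$ for all $N$
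and $\kappa$. This proves the first inequality.

For the second, note that \eqref{eq.delta} also holds with $r=\rho(\kappa)>0$
and $\Delta_a=\rho(\kappa-a)-r$. We have
\[
\sqrt{\ph_a\qh_a}=\ph_a+\sqrt{\ph_a}\bigl(\sqrt{\qh_a}-\sqrt{\ph_a}\bigr)
\leq\Bigl(1+\frac1r\Bigr)\ph_a+\frac r4\bigl(\sqrt{\qh_a}-\sqrt{\ph_a}\bigr)^2.
\]
Multiplying by $\Delta_a$ and summing gives
$hr\leq(2/r)\sum_a\ph_a\Delta_a+hr/2$, so
$h\leq4r^{-2}\sum_a\ph_a\Delta_a$. Apply this to $\kappa_n$ and use
$\rho(\kappa_n)\geq\rho(\kappa)$:
\[
\E\,h(R_n)\leq\frac4{\rho(\kappa)^2}\,
\E\bigl(\rho(\kappa_{n+1})-\rho(\kappa_n)\bigr).
\]
The right-hand side telescopes when summed over $n$.
\end{proof}

We also use continuous time. Let each $a$ arrive according to an independent
Poisson process of rate $p_a$. The successive arrivals are i.i.d.\ according
to $p$. The first arrival times $\tau_a$ are independent and exponential with
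rates $p_a$, and their order has law $\mu_p$. In particular, if $a\notin B$,
then $a$ precedes all members of $B$ with probability $p_a/(p_a+p(B))$.

\begin{lemma}\label{lem.k}
For every $R\subseteq L$ and $k\geq1$ we have $S(kR)\leq16k\,S(R)$.
\end{lemma}
\begin{proof}.
For nonempty $B\subseteq L$ let $\Phi(B)=p(B)V(B)$. Minimizing a quadratic, and
using Lagrange's identity, we find
\[
\Phi(B)=\min_\lambda\sum_{a\in B}\bigl(\sqrt{p_a}-\lambda\sqrt{q_a}\bigr)^2
=\frac1{q(B)}\sum_{a<b\text{ in }B}
\bigl(\sqrt{p_aq_b}-\sqrt{p_bq_a}\bigr)^2 .
\]
By the first expression, $\Phi$ is monotone under inclusion. By the second,
if $B'$ retains each member of $B$ independently with probability $\frac12$,
then $\E\,\Phi(B')\geq\Phi(B)/4$.

Let $R(k,t)$ be the set of $a\in R$ with fewer than $k$ arrivals up to time
$t$. Given the retained terms so far, the wait for the next one has mean
$1/p(R_n)$. Hence
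\[
S(kR)=\int_0^\infty\E\bigl[p(R(k,t))\,h(R(k,t))\bigr]\,dt .
\]
The events $a\in R(k,t)$ are independent. The $k$th arrival time of $a$ is a
sum of $k$ independent exponential variables, so the exponential Markov
inequality gives
\[
\Pr(a\in R(k,t))\leq\Bigl(1-\frac1{2k}\Bigr)^{-k}e^{-p_at/(2k)}
\leq2e^{-p_at/(2k)} .
\]
Thus the set obtained by retaining each member of $R(k,t)$ with probability
$\frac12$ can be coupled to lie inside $R(1,t/(2k))$. It follows that
$\E\,\Phi(R(k,t))\leq4\,\E\,\Phi(R(1,t/(2k)))$. Integrating, and using
$h\leq V\leq2h$,
\[
S(kR)\leq8k\int_0^\infty\E\,\Phi(R(1,t))\,dt\leq16k\,S(R).
\]
\end{proof}

\subsection{Proofs of the Theorems}\label{app.proofs}
\begin{proof} {\sc of Theorem~\ref{theo.dist}: Distance between Orders of
First Occurrence}.
For nonempty $R\subseteq L$ and $a\in R$ put $u_a=\sqrt{\qh_a/\ph_a}$ and
\[
G_a(R)=\ph_a\sum_{b\in R,\,b>a}d_{ab}
=\sum_{b\in R,\,b>a}\ph_b\Bigl(1-\frac{u_b}{u_a}\Bigr)^2 .
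\]
Under $\ph$ the function $u$ has mean $1-h(R)$ and second moment 1. Its
variance is therefore
\begin{equation}\label{eq.V}
V(R)=\sum_{a<b\text{ in }R}\ph_a\ph_b(u_a-u_b)^2=\sum_{a\in R}\qh_aG_a(R).
\end{equation}
Replacing $\qh$ by $\ph$ in the last sum, we define
\[
F(R)=\sum_{a\in R}\ph_aG_a(R),\qquad T(R)=\E\sum_{n\geq0}F(R_n),
\]
with expectation under $P_R$. Then
$T(R)=F(R)+\sum_a\ph_aT(R\setminus\{a\})$.

Let $\pi_a=p_a/p(R_n)$, where $n$ is such that $a$ is term number $n+1$.
The coefficient of $d_{ab}$ in $F(R_n)$ is $(p_a/p(R_n))^2$ if $a,b\in R_n$,
and 0 otherwise. One of the two factors is the conditional probability that
$a$ comes next. Hence
\begin{equation}\label{eq.T}
T(R)=\sum_{a<b\text{ in }R}d_{ab}\;
\E\bigl[\pi_a\mathbf 1\{a\text{ precedes }b\}\bigr].
\end{equation}
Since $\pi_a\geq\ph_a$, and $a$ precedes $b>a$ with probability at least
$\frac12$, this gives
\begin{equation}\label{eq.TG}
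G_a(R)\leq2T(R)\qquad(a\in R).
\end{equation}

\begin{claim}\label{claim.D}
$D(p,q)\leq T(L)\leq11\,D(p,q)$.
\end{claim}
\begin{proof}.
Fix $a<b$. Put $s=p_a+p_b$ and
$Y_t=\sum_{c\neq a,b}p_c\mathbf 1\{\tau_c>t\}$. Conditioning on $\tau_a=t$
shows that the coefficient of $d_{ab}$ in \eqref{eq.T}, for $R=L$, is
\[
w_{ab}=\int_0^\infty p_a^2e^{-st}\;\E\frac1{s+Y_t}\,dt .
\]
As $\E Y_t\leq m(t)$, Jensen's inequality gives $w_{ab}\geq W_{ab}$.

For the other direction let
$Y=\sum_{c\neq a,b}\min\{p_c,s\}\mathbf 1\{\tau_c>t\}\leq Y_t$ and $y=\E Y$.
By independence, the variance of $Y$ is at most $sy$. Taking expectations in
\[
\frac1{s+Y}=\frac1{s+y}-\frac{Y-y}{(s+y)^2}+\frac{(Y-y)^2}{(s+y)^2(s+Y)}
\]
gives $\E[1/(s+Y)]\leq2/(s+y)$. Since $p_ce^{-p_c/s}\leq\min\{p_c,s\}$, we
have $m(t+1/s)\leq s+y$. Therefore
\[
\E\frac1{s+Y_t}\leq\frac4{s+m(t+1/s)} .
\]
The substitution $t'=t+1/s$ now yields $w_{ab}\leq4e\,W_{ab}\leq11W_{ab}$.
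\end{proof}

\begin{claim}\label{claim.upper}
For every $R\subseteq L$ we have $1-\rho(R)\leq128\,T(R)$.
\end{claim}
\begin{proof}.
We first show that $h(R)\leq64F(R)$ if $R$ is nonempty and $T(R)<1/32$.
In this case $G_a(R)<1/16$ for all $a\in R$, by \eqref{eq.TG}. Let
\[
A=\Bigl\{a\in R:\sum_{b\in R,\,b\geq a}\ph_b\geq\tfrac12\Bigr\}.
\]
This is an initial segment of $R$ with $\ph(A)\geq\frac12$.
Suppose that $u_a>4$ for some $a\in A$. Because $\sum_b\ph_bu_b^2=1$, the $b$
with $u_b>2$ have $\ph$-mass at most $\frac14$. So the $b\geq a$ with
$u_b\leq2$ have mass at least $\frac14$. They all differ from $a$ and satisfy
$(1-u_b/u_a)^2\geq\frac14$. Then $G_a(R)\geq1/16$, a contradiction.
Hence $u_a\leq4$ on $A$.

The variance $V(R)$ is at most $\sum_b\ph_b(u_b-u_a)^2$ for every $a$. Average
this over $a\in A$ with weights $\ph_a/\ph(A)$. As $A$ is an initial segment,
\begin{align*}
h(R)\leq V(R)&\leq2\sum_{a\in A}\sum_{b\in R}\ph_a\ph_b(u_a-u_b)^2
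\leq4\sum_{a\in A}\;\sum_{b\in R,\,b>a}\ph_a\ph_b(u_a-u_b)^2\\
&=4\sum_{a\in A}\ph_au_a^2G_a(R)\leq64F(R).
\end{align*}

Now we prove $1-\rho_N(R)\leq128\,T(R)$ for all $R$ by induction on $N$.
This is trivial if $N=0$, if $R$ is empty, or if $T(R)\geq1/32$. Otherwise
\eqref{eq.step} gives
\[
1-\rho_N(R)\leq128F(R)+128\sum_a\ph_aT(R\setminus\{a\})=128\,T(R).
\]
Let $N\rightarrow\infty$.
\end{proof}

\begin{claim}\label{claim.lower}
Let $\gamma>0$ be such that $q(B)\leq\gamma q_a$ whenever $a\notin B$ and
$p(B)\leq2p_a$. Then $T(L)\leq(8+4\gamma)S(L)$.
\end{claim}
\begin{proof}.
Fix $R$ and $a\in R$, and let $U=\{b\in R:b>a\}$. Go through $U$ in order,
closing a block as soon as its $p$-mass reaches $p_a$. Each $b\in U$ has
$p_b\leq p_a$, so closed blocks have mass at most $2p_a$. There are at most
$p(U)/p_a$ of them. What is left over, possibly an infinite set, has mass at
most $p_a$. Hence $q(U)/q_a\leq\gamma(1+p(U)/p_a)$. Since
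$d_{ab}\leq p_b/p_a+q_b/q_a$,
\[
G_a(R)\leq\ph(U)+\gamma\bigl(\ph_a+\ph(U)\bigr)\leq1+\gamma .
\]
From $\ph_a\leq2\qh_a+2(\sqrt{\ph_a}-\sqrt{\qh_a})^2$ and \eqref{eq.V} we get
\[
F(R)\leq2V(R)+4(1+\gamma)h(R)\leq(8+4\gamma)h(R).
\]
Sum this over $R=R_0,R_1,\ldots$ and take expectations.
\end{proof}

Write $H^2=H^2(\mu_p,\mu_q)=1-\rho(L)$. Claims~\ref{claim.D}
and~\ref{claim.upper} give $H^2\leq1408\,D(p,q)$, and of course $H^2\leq1$.

The lower bound is trivial if $H^2>1/72$. Otherwise $\mu_p$ and $\mu_q$ differ
by at most $\frac16$ on every event, by \eqref{eq.aff}. If $a\notin B$ and
$p(B)\leq2p_a$, then $a$ precedes all of $B$ with $\mu_p$-probability at least
$\frac13$. So $q_a/(q_a+q(B))\geq\frac16$, and Claim~\ref{claim.lower} applies
with $\gamma=5$. With Claim~\ref{claim.D} and Lemma~\ref{lem.S},
\[
D(p,q)\leq T(L)\leq28\,S(L)\leq112\,(72/71)^2H^2\leq128\,H^2 .
\]

Finally, $H^2\leq1-\rho(kL)$ by \eqref{eq.mono}. If $H^2\leq\frac12$, then
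Lemmas~\ref{lem.S} and~\ref{lem.k} give
$1-\rho(kL)\leq32k\,S(L)\leq512\,kH^2$. If $H^2>\frac12$ this bound is trivial.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.dich}: Dichotomy}.
If the supports differ, then some sentence occurs almost surely under one
measure and almost never under the other. The measures are then singular,
and (T2) applies. So let $p,q$ have the same infinite support $L$.

\begin{claim}\label{claim.tail}
If $\rho(L)>0$, then for all $k$ and $\epsilon>0$ there is a cofinite
$R\subseteq L$ with $\rho(kR)>1-\epsilon$. Consequently $\rho(kL)>0$.
\end{claim}
\begin{proof}.
By Lemma~\ref{lem.S}, $S(L)<\infty$. So under $P_L$ we have
$\E\,S(R_n)=\sum_{j\geq n}\E\,h(R_j)\rightarrow0$. Each $R_n$ is cofinite.
Hence some cofinite $R$ has $S(R)<\epsilon/(32k)$, and
$1-\rho(kR)\leq2S(kR)\leq32k\,S(R)<\epsilon$ by the two lemmas.
The last assertion follows from \eqref{eq.cof}.
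\end{proof}

\begin{claim}\label{claim.equiv}
If $\rho(kL)>0$, then $\mu=\mu_p^k$ and $\nu=\mu_q^k$ are equivalent. If
$p,q$ are computable, then $\mu$ and $\nu$ have the same typical sequences.
\end{claim}
\begin{proof}.
Here we use the original names of the sentences; the numbering by
probability plays no role. Call a string {\em admissible} if its terms are in
$L$ and none occurs more than $k$ times. These are the strings of positive
probability, under either measure. For admissible $x$ put
$Z(x)=\nu(x)/\mu(x)$. Fix a rational $\delta$ with $0<\delta\leq\rho(kL)^2/4$.

Let $x$ be admissible. Take a prefix-free set of admissible extensions $y$ of
$x$ with $Z(y)<\delta Z(x)$, and let $A$ be the event that the data start with
one of them. Then $\nu(A\mid x)\leq\delta\mu(A\mid x)\leq\delta$. By
\eqref{eq.mono}, the conditional measures given $x$ have affinity at least
$\rho(kL)\geq2\sqrt\delta$. The second inequality of \eqref{eq.aff} gives
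\begin{equation}\label{eq.drop}
\mu(A\mid x)\leq1-\delta .
\end{equation}

For each admissible extension $y$ of $x$, choose a rational at distance less
than $\delta/4$ from $Z(y)/Z(x)$. Call $y$ a {\em drop from} $x$ if this
rational is below $3\delta/4$. Every drop has $Z(y)<\delta Z(x)$, and every
$y$ with $Z(y)<\delta Z(x)/2$ is a drop. Let $E_0$ consist of the empty
string. Let $E_{j+1}$ consist, for each $x\in E_j$, of the drops from $x$
that have no proper prefix which is a drop from $x$. These sets are
prefix-free. By \eqref{eq.drop}, the sequences with a prefix in $E_j$ have
$\mu$-measure at most $(1-\delta)^j$. A sequence whose prefixes are all
admissible, and along which $\inf_nZ(x_1\ldots x_n)=0$, has a prefix in every
$E_j$. Thus $\inf_nZ(x_1\ldots x_n)>0$ with $\mu$-probability one.

For $c>0$ let $C_c$ be the set of sequences with admissible prefixes along
which $Z\geq c$. Every open set $O$ is a disjoint union of cylinders, so
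$\mu(O\cap C_c)\leq\nu(O)/c$. By outer regularity, every $\nu$-null set meets
each $C_c$ in a $\mu$-null set, and is therefore $\mu$-null.

If $p,q$ are computable, then the admissible strings are c.e.\ and the
rationals above can be computed. The sets $E_j$ are then uniformly c.e.
A $\mu$-typical sequence has only admissible prefixes. By (T1), applied to a
subsequence of the $E_j$, it lies in some $C_c$. By \eqref{eq.typ} it is
then $\nu$-typical. Exchanging $p$ and $q$ completes the proof of the claim.
\end{proof}

(i) Let $D(p,q)<\infty$. By Claim~\ref{claim.D}, $T(L)<\infty$, and so
$\E\,T(R_n)=\sum_{j\geq n}\E\,F(R_j)\rightarrow0$. Hence some cofinite $R$ has
$T(R)<1/128$. Then $\rho(R)>0$ by Claim~\ref{claim.upper}, and $\rho(L)>0$ by
\eqref{eq.cof}. Now apply Claims~\ref{claim.tail} and~\ref{claim.equiv}.

(ii) Suppose $\mu_p^k$ and $\mu_q^k$ are not singular. Then
$\rho(L)\geq\rho(kL)>0$, so $\mu_p$ and $\mu_q$ are equivalent by
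Claim~\ref{claim.equiv}. By absolute continuity there is an $\eta>0$ such that
$\mu_p(A)\geq\frac13$ implies $\mu_q(A)\geq\eta$. Applied to the events
``$a$ precedes all of $B$,'' this gives the hypothesis of
Claim~\ref{claim.lower} with $\gamma=1/\eta$. Hence
$D(p,q)\leq T(L)\leq(8+4\gamma)S(L)$, which is finite by Lemma~\ref{lem.S}.
So $D(p,q)=\infty$ implies singularity. The assertion about typical sequences
is (T2).
\end{proof}

\begin{proof} {\sc of Corollary~\ref{cor.cases}}.
Put $f_a=\ln(q_a/p_a)$. If $p\equiv q$, then Claim~\ref{claim.tail} and
\eqref{eq.aff}, applied to the event ``$a$ precedes $b$,'' show that
$p_a/(p_a+p_b)-q_a/(q_a+q_b)\rightarrow0$ as $a,b\rightarrow\infty$. Hence
$p\equiv q$ implies
\begin{equation}\label{eq.odds}
f_a-f_b\rightarrow0\quad\text{as }a,b\rightarrow\infty
\text{ with }|\ln(p_a/p_b)|\text{ bounded}.
\end{equation}
Also, restricting the integral in Definition~\ref{def.D} to
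$1/p_a\leq t\leq2/p_a$ gives
\begin{equation}\label{eq.W}
W_{ab}\geq\frac{e^{-4}}{2+m(1/p_a)/p_a}.
\end{equation}

(i) The exponential distributions with rates $p_a$ and $e^{-c}q_a$ have
affinity $1/\cosh((f_a-c)/2)$. If $\sum_a(f_a-c)^2<\infty$, then the product of
these affinities is positive, as in \cite{Ka48}. The orders of the two families
of independent exponential variables have laws $\mu_p$ and $\mu_q$. So
$\rho(L)>0$, and $p\equiv q$ by Theorem~\ref{theo.dich}.

Conversely, let $p$ be a Zipf law and $p\equiv q$. We have
$m(1/p_a)\leq\sum_b\min\{p_b,p_a\}=O(ap_a)$, so $W_{ab}=\Omega(1/a)$ by
\eqref{eq.W}. For $j\geq0$ let $B_j=\{a:2^j\leq a<2^{j+2}\}$, let $c_j$ be the
average of $f$ on $B_j$, and let $v_j=\sum_{a\in B_j}(f_a-c_j)^2$.
For $a<b$ in $B_j$ the ratio $p_b/p_a$ is bounded away from 0, and
$|f_a-f_b|$ is bounded by \eqref{eq.odds}, both uniformly in $j$. Therefore
\[
d_{ab}=\frac{p_b}{p_a}\bigl(1-e^{(f_b-f_a)/2}\bigr)^2
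=\Omega\bigl((f_a-f_b)^2\bigr).
\]
Each pair lies in at most two of the $B_j$, and
$\sum_{a<b\text{ in }B_j}(f_a-f_b)^2=3\cdot2^jv_j$. So $D(p,q)<\infty$ implies
$\sum_jv_j<\infty$. The set $B_j\cap B_{j+1}$ has $2^{j+1}$ elements, whence
$2^j(c_j-c_{j+1})^2\leq v_j+v_{j+1}$. Thus $c_j$ has a limit $c$, and
\[
2^{j/2}|c_j-c|\leq\sum_{i\geq j}2^{(j-i)/2}\sqrt{v_i+v_{i+1}} .
\]
The right-hand side is the convolution of a summable sequence with a square
summable one, so it is square summable in $j$. Finally,
\[
\sum_a(f_a-c)^2\leq\sum_j\bigl(2v_j+6\cdot2^j(c_j-c)^2\bigr)<\infty .
\]

(ii) Let $\theta=\sup_ap_{a+1}/p_a<1$. Since $ze^{-z}\leq\min\{z,1/z\}$, we have
$m(1/p_a)/p_a\leq\sum_b\theta^{|a-b|}=O(1)$. By \eqref{eq.W} and
$W_{ab}\leq1$, it follows that $p\equiv q$ iff $\sum_{a<b}d_{ab}<\infty$.
So the stated condition $\sum_ad_{a,a+1}<\infty$ is necessary.
Suppose it holds, and put $y_i=\sqrt{p_{i+1}/p_i}$ and $z_i=\sqrt{q_{i+1}/q_i}$.
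There is a $\lambda<1$ such that $y_i,z_i\leq\lambda$ for all but finitely many
$i$. Replacing the factors of $y_a\cdots y_{a+l-1}$ one at a time by those of
$z_a\cdots z_{a+l-1}$ gives
$\sqrt{d_{a,a+l}}\leq C\lambda^l\sum_{i=a}^{a+l-1}|y_i-z_i|$, with $C$
independent of $a$ and $l$. By the Cauchy--Schwarz inequality,
\[
\sum_{a<b}d_{ab}\leq C^2\sum_{l\geq1}l^2\lambda^{2l}\sum_i(y_i-z_i)^2<\infty .
\]

(iii) Sufficiency follows from (i). Let $p\equiv q$, and now write
$f(z)=\ln(q(z)/p(z))$ for a word $z\in L$. Every long enough $z\in L$ factors
as $uvw$, with $v$ nonempty, such that $u$ and $uv$ lead to the same state in
each of the two automata. Then $p(uv^nw)=p(uw)\alpha^n$ and
$q(uv^nw)=q(uw)\beta^n$ for some $\alpha,\beta\in(0,1)$. Applying
\eqref{eq.odds} to $uv^nw$ and $uv^{n+1}w$ gives $\alpha=\beta$. Hence
$f(uv^nw)=f(z)$ for all $n$. Let $z'=u'v'w'$ be another long word of $L$, with
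factor $\alpha'$. For large $n$ there is an $n'$ with
$\alpha'\leq p(u'(v')^{n'}w')/p(uv^nw)\leq1$, and $n'\rightarrow\infty$ with
$n$. By \eqref{eq.odds}, $f(z)=f(z')$. So $f$ is constant on the long words
of $L$.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.id}: Identification without
Repetitions}.
(i) If ${\cal A}$ is c.e., let the candidates be its members in order of
enumeration. If ${\cal A}$ is co-c.e., let the candidates be all programs.
When candidate $i$ is in ${\cal A}$ and computes $q$, the measure
$\nu_i=\mu_q^k$ is computable uniformly in $i$. Order the pairs
$(i,c)\in{\cal N}^2$ in a computable sequence. A pair is {\em refuted} when
candidate $i$ is enumerated into the complement of ${\cal A}$ (in the
co-c.e.\ case), or when we verify for some $j$ that
\[
\nu_i(x_1\ldots x_j)<2^{-c-K(x_1\ldots x_j)} .
\]
For a candidate in ${\cal A}$ this can be verified in finite time iff it is
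true, since the right-hand side can be approximated from below.
Dovetail all searches for refutations in the following algorithm.

\begin{tabbing}
{\bf for} \= $n:=1,2,\ldots$\\
\> read $x_n$;\\
\> run $n$ steps of every search concerning the first $n$ pairs and
$j\leq n$;\\
\> {\bf output} the candidate of the first pair not yet refuted.
\end{tabbing}

A pair $(i,c)$ is never refuted iff candidate $i$ is in ${\cal A}$ and the
deficiency \eqref{eq.typ} of the data for $\nu_i$ is at most $c$. Such a pair
exists, because the data are typical for $\mu_p^k$. The pairs before the first
such pair are eventually all refuted. So the algorithm converges to a program
in ${\cal A}$ for some $q$ such that the data are typical for $\mu_q^k$ as
well. By Theorem~\ref{theo.dich}(ii), $q\equiv p$.

(ii) The first assertion is immediate from (i). For the second, let $p\neq q$
be in ${\cal A}$ with $p\equiv q$. If a learner converges to a program for $p$
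with $\mu_p^k$-probability one, then by Theorem~\ref{theo.dich}(i) it also does
so with $\mu_q^k$-probability one. It therefore fails on $q$.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.fin}: Necessity of Infinite Supports}.
Let $\phi_e$ be the $e$th partial computable function and
$\langle\cdot,\cdot\rangle$ a computable pairing function. For each $e$ and
each integer $M\geq4$ define $p_{e,M}$ as follows. If
$\phi_e(0),\ldots,\phi_e(n)$ all halt, in $t_0,\ldots,t_n$ steps, put
$s_n=\sum_{j\leq n}(t_j+j+1)$ and give the number
$a_n=1+\langle n,\phi_e(n)\rangle$ probability $v_n=M^{-s_n}$. These
probabilities sum to at most $2/M$. Give the remaining probability to 0.
By simulating $s$ steps we find all $v_n$ with $s_n\leq s$, and the others sum
to at most $M^{-s}$. So the $p_{e,M}$ are uniformly computable. Let ${\cal A}$
be the c.e.\ set of their programs.

Let $\phi_e$ be total. Then $p=p_{e,M}$ has infinite support. Let $x$ be the
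sequence consisting of $k$ copies of 0, then $k$ copies of $a_0$, then $k$
copies of $a_1$, and so on. We have $\sum_{j>n}v_j\leq2M^{-n-2}v_n$. Summing
the conditional probabilities of leaving $x$ at each position gives
\[
1-\mu_p^k(\{x\})\leq k\Bigl(\frac2M+\sum_{n\geq0}2M^{-n-2}\Bigr)
\leq\frac{3k}M .
\]
If $M>3k/\eta$, then an algorithm that succeeds with probability at least
$\eta$ must succeed on $x$. The sequence $x$ can be produced from the values
$\phi_e(0),\phi_e(1),\ldots$ without knowledge of $e$ or $M$. A program
enumerating the support of $p$ can be effectively converted into a program for
$\phi_e$. We would thus have a single algorithm which, given the successive
values of any total computable function, converges to a program for that
function. Gold \cite{Go67} proved that there is no such algorithm.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.pred}: Monotone Merging}.
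Let $\kappa_n$ be what is left of the quota $kL$ after $x_1\ldots x_n$. The two
conditional laws of the future are $P_{\kappa_n}$ and $Q_{\kappa_n}$, and their
squared distance is $1-\rho(\kappa_n)$. Since $\kappa_{n+1}\leq\kappa_n$, it is
nonincreasing by \eqref{eq.mono}. By Theorem~\ref{theo.dich} we have
$\rho(L)>0$, so Claim~\ref{claim.tail} gives a cofinite $R$ with
$1-\rho(kR)<\epsilon^2$. Once each member of $L\setminus R$ has occurred $k$
times we have $\kappa_n\leq kR$, and the distance is below $\epsilon$ by
\eqref{eq.mono}.
\end{proof}

\end{document}
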